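# The loss of accuracy in discrete Newton methods with few function evaluations per Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

A Jacobian with $\rho$ nonzeros per row can be formed from $\rho+1$ function values. We measure the accuracy lost when the number $m$ of values is close to this minimum and the sparsity comes from a stencil on a large grid. The values carry independent Gaussian errors, and the total squared displacement of each variable is bounded. The evaluation points are otherwise arbitrary and may be chosen adaptively. If $m-\rho\gg\log\rho$, the amplification of the error variance can be kept below $(1+o(1))\,m/(m-\rho)$ for every stencil. For fixed $m/\rho>1$ and $\rho\to\infty$, we prove that this factor is exact for the worst stencil. For triangular stencils in the plane, the amplification in the worst entry is at least a constant times $(\rho/(m-\rho+\sqrt\rho))^{1/5}$. For simplex stencils, the corresponding exponent tends to the best possible value, 1, as the dimension grows.

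**Key words:** Nonlinear systems, discrete Newton method, sparse Jacobians, stencils, cancellation, lower bounds.

## 1 Introduction

Consider a system

$$F(x)=0,\qquad F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n, \tag{1}$$

whose Jacobian $J(x)$ has at most $\rho$ nonzeros in each row, in known positions.

Diniz-Ehrhardt, Gomes-Ruggiero, Lopes and Martínez [6] solve (1) by a discrete Newton method with local variations. Each Jacobian approximation uses $q+1$ function values, where $q$ is the number of Curtis–Powell–Reid (CPR) groups [5]. Their convergence theory limits the discretization step from above, while cancellation makes small steps undesirable. They also recall that $\rho+1$ values always suffice, by a theorem of Newsam and Ramsdell [14], and that $q=\rho$ for the stencils treated by Goldfarb and Toint [8].

In this paper we ask how far $q+1$ can be lowered towards $\rho+1$, for a general stencil, without making cancellation worse. We allow $m$ adaptive evaluations with independent Gaussian errors of variance $\delta^2$, and we bound the total squared displacement of each variable by $h^2$. The mean square error of a Jacobian entry is written $K\delta^2/h^2$, so that CPR forward differences have $K=2$ on affine functions. We prove two lower bounds, valid on all sufficiently large grids.

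* For the triangular stencil $\{s\in\mathbb Z^2:s\ge0,\ s_1+s_2\le R\}$, the worst entry has $K\ge c\,(\rho/(m-\rho+\sqrt\rho))^{1/5}$. In particular, $K\ge c'\rho^{1/10}$ when $m=\rho+1$. There is a similar bound for simplices in $\mathbb Z^d$, with an exponent that tends to 1 as $d\to\infty$ (Theorem 2).
* If $\rho\to\infty$ and $m/\rho\to\gamma>1$, there are stencils for which the mean of $K$ over all entries is at least $\gamma/(\gamma-1)-o(1)$ (Theorem 3).

A scheme with sign vectors attains $\gamma/(\gamma-1)+o(1)$ for every stencil (Theorem 1). Hence matching the variance of CPR differences on every stencil takes asymptotically $2\rho$ evaluations.

Section 2 describes the model. Section 3 discusses earlier work and gives the upper bound. Sections 4 and 5 contain the lower bounds, and Section 6 states conclusions and open questions.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set, and $\preceq$ is the positive semidefinite order.

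## 2 Model algorithm and error measures

Unknowns and equations are indexed by the grid $\Omega=\{1,\dots,n_0\}^d$, so $n=n_0^d$. A *stencil* is a set $S\subset\mathbb Z^d$ with $0\in S$ and $|S|=\rho$. The function $f_i$ depends only on the variables in $S_i=(i+S)\cap\Omega$. The *entries* of the Jacobian are the numbers $J_{is}$ with $s\in S_i$. No relation between different rows is assumed.

Let $x\in\mathbb R^n$, $h>0$ and $\delta>0$ be given.

**Algorithm 1. (Model Algorithm)**

`Step 1:` For $j=1,\dots,m$, choose $y_j\in\mathbb R^n$ and receive $F(y_j)+\delta\xi_j$. The point $y_j$ may be any measurable function of the values already received and of an independent random seed.

`Step 2:` From these data, compute an approximation $B$ of $J(x)$.

**Assumption 1.** The vectors $\xi_1,\dots,\xi_m$ are independent and standard Gaussian.

**Assumption 2.** In every run, $\sum_{j=1}^m (y_j-x)_s^2\le h^2$ for all $s\in\Omega$.

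We use the word *algorithm* for an instance of Algorithm 1 under these assumptions. For affine $F$ with the given stencil, put

$$K_{is}(F)=\frac{h^2}{\delta^2}\,\mathbb E\,(B_{is}-J_{is})^2 .$$

Let $K_{\max}$ be the supremum over such $F$ of the largest $K_{is}(F)$. Let $K_{\rm mean}$ be the supremum of their mean over the entries.

**Remarks.**

1. If $\nabla f_i$ is $L$-Lipschitz, Assumption 2 bounds the sum of the $m$ Taylor remainders of $f_i$ by $L\rho h^2/2$. This is also the bound for CPR forward differences with step $h$. Those differences have $m=q+1$ and $K_{\max}=2$.

2. A method whose points satisfy $\|y_j-x\|_\infty\le h'$ obeys Assumption 2 with $h=\sqrt m\,h'$. This covers the moving base points of [6].

3. Affine functions have no truncation error, so $K_{\max}$ and $K_{\rm mean}$ measure cancellation alone. Lower bounds for them apply to every larger class of functions.

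Let $V$ be the $n\times m$ matrix with columns $\sqrt m\,(y_j-x)/h$, and let $v_s\in\mathbb R^m$ be its row $s$. Assumption 2 says that $|v_s|^2\le m$. Let $V_i$ consist of the rows with $s\in S_i$, and put $G_i=V_iV_i^T$. A standard Bayesian argument removes adaptivity.

**Lemma 1.** *Given an algorithm with $K_{\rm mean}<\infty$, there is a random matrix $V$ with $|v_s|^2\le m$ for all $s$, such that every $G_i$ is almost surely nonsingular. The numbers $m\,\mathbb E\,(G_i^{-1})_{ss}$ have maximum at most $K_{\max}$ and mean at most $K_{\rm mean}$.*

*Proof.* Fix $\lambda>0$. Run the algorithm on $F(y)=J(y-x)$, where the entries of $J$ are independent centered Gaussians with variance $m\delta^2/(\lambda h^2)$. Let $\pi_\lambda$ be the law of the resulting $V$.

Each point is determined by the seed and the earlier values, so the likelihood of $J$ has the same form as for fixed points. Given the seed and all values, row $i$ of $J$ is therefore Gaussian with covariance $(m\delta^2/h^2)(G_i+\lambda I)^{-1}$. Hence

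$$m\int[(G_i+\lambda' I)^{-1}]_{ss}\,d\pi_\lambda\le \mathbb E_J\,K_{is}(F)\qquad\text{for all }\lambda'\ge\lambda. \tag{2}$$

So the left sides of (2) have maximum at most $K_{\max}$ and mean at most $K_{\rm mean}$.

The laws $\pi_\lambda$ live on a compact set, so they converge weakly to some $\pi$ along a sequence $\lambda\to0$. For fixed $\lambda'>0$ the integrands are continuous, and both bounds pass to $\pi$. Now let $\lambda'\to0$ and use monotone convergence. □

**Remarks.**

1. Since $(G_i^{-1})_{ss}\ge1/|v_s|^2$, every algorithm has $K_{\max}\ge K_{\rm mean}\ge1$. This is Hotelling's bound for weighing designs [10].

2. Singular Jacobians are not the cause of our lower bounds. Suppose that an error bound is known only for $J$ in a fixed box around the identity, but holds for arbitrarily small $\delta$, with the other data fixed. Clip $B$ to the box and center the prior at the identity. For fixed $\lambda$, the event that $J$ leaves the box contributes $o(\delta^2)$ to the mean square error. So the conclusion of Lemma 1 still holds with that bound.

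## 3 Discretization with sign vectors

Finding CPR groups is a coloring problem [4], and $q$ can exceed $\rho$. The method of [14] avoids groups and solves a linear system for each row. The conditioning of these systems is a known concern, and particular choices of directions are studied in [7, 9].

Amsel et al. [2] use Gaussian directions and least squares. The error in their problem comes from entries outside the pattern, and its square is multiplied by $\rho/(m-\rho-1)$. Their lower bound holds up to constants and is the same for all patterns with about $\rho$ nonzeros per row and column. It does not distinguish between stencils or describe the limit $m/\rho\to1$. Musco and Ramesh [13] determine the number of products needed for each pattern, up to constant or logarithmic factors, when products with the transpose are allowed.

When the directions are exponentials, conditioning becomes a question about Riesz sequences and frames. Kozma, Nitzan and Olevskii [11] constructed a set with no Riesz basis of exponentials and listed the triangle as an open case. Recent work on redundancy and stability for exponentials includes [3, 17, 18]. We borrow from [11] the idea of comparing many translates of one set, and we claim no priority for qualitative statements about exponentials. Our lower bounds concern arbitrary directions. In this generality we know no earlier bound for stencils that improves on $K_{\rm mean}\ge1$ by an unbounded factor.

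The upper bound uses the estimator of [2], with signs in place of Gaussians. Let $V$ have entries $\pm1$.

**Algorithm 2.**

`Step 1:` Evaluate $F$ at $y_j=x+hVe_j/\sqrt m$ for $j=1,\dots,m$. Let $\phi_i\in\mathbb R^m$ collect the values received for $f_i$.

`Step 2:` For $s\in S_i$, let $u_{is}$ be the component of $v_s$ orthogonal to $(1,\dots,1)$ and to the other rows of $V_i$. Set $B_{is}=\sqrt m\,u_{is}^T\phi_i/(h|u_{is}|^2)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $0<\varepsilon<1$ and $m-\rho\ge C\varepsilon^{-2}\log(2\rho)$, then for every stencil and every grid the signs can be chosen so that Algorithm 2 has*

$$K_{\max}\le\frac{m}{(1-\varepsilon)(m-\rho)}. \tag{3}$$

*Proof.* For affine $F$ the estimate is unbiased and $K_{is}(F)=m/|u_{is}|^2$. Choose the signs independently and uniformly.

The Hanson–Wright inequality [15] gives an absolute $c>0$ such that

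$$\Pr\big(|Pv|^2<(1-\varepsilon)k\big)\le2e^{-c\varepsilon^2k}$$

for a random sign vector $v$ and an orthogonal projection $P$ of rank $k$. Given the other rows, $u_{is}$ is the projection of $v_s$ onto a space of dimension at least $m-\rho$. Let $E_i$ be the event that $|u_{is}|^2<(1-\varepsilon)(m-\rho)$ for some $s\in S_i$. Then $\Pr(E_i)\le2\rho e^{-c\varepsilon^2(m-\rho)}$.

The event $E_i$ is independent of the family of all $E_{i'}$ with $i'-i\notin S-S$, and $|S-S|\le\rho^2$. By the Lovász local lemma [1], all these events can be avoided if $e\rho^2\max_i\Pr(E_i)\le1$. This holds when $C$ is large. □

**Remark.** If the values are exact and each $\nabla f_i$ is $L$-Lipschitz, the Cauchy–Schwarz inequality gives $|B_{is}-J_{is}(x)|\le L\rho h/(2|u_{is}|)$. So, with $h$ proportional to the previous steplength, Algorithm 2 satisfies condition (5) of [6] and can be used in the model algorithm of that paper.

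## 4 Triangular and simplex stencils

Let $d\ge2$ and

$$T_R=\{s\in\mathbb Z^d:\ s_1\ge0,\dots,s_d\ge0,\ s_1+\dots+s_d\le R\}.$$

This is the standard node set for interpolation by polynomials of total degree $R$. It has $\binom{R+d}{d}$ points. For an integer $b$ with $2\le b\le d$, define

$$\mu=\log\frac{bd}{(b-1)(d+1)}\in(0,1),\qquad \nu=\int_{b-2}^{b-1}\log\Big(1+\frac1t\Big)\,dt,$$

and let $\alpha_d$ be the maximum of $\mu/\nu$ over $b$. Then

$$\alpha_2=\frac{\log(4/3)}{\log4}>\frac15,\qquad \alpha_3\ge\frac{\log(3/2)}{\log 4}>0.29 .$$

For $b\ge3$ we have $\log\frac b{b-1}\le\nu\le\log\frac{b-1}{b-2}$, while $\mu$ increases to $\log\frac b{b-1}$ as $d\to\infty$. Therefore $\alpha_d\to1$.

The idea of the proof is to shrink the simplex by $bk$ layers and then add $k$ layers at each of its $d+1$ facets. There is room for only about $b$ independent strips, so the $d+1$ strips must be correlated. This happens at every scale $k$, and the losses multiply. The correlation is measured by a form of the Welch bound [16].

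**Lemma 2.** *Let $Q_0,\dots,Q_d$ be $D\times w$ matrices with orthonormal columns. The mean over $l\ne l'$ of $-\log\det(I-Q_l^TQ_{l'}Q_{l'}^TQ_l)$ is at least*

$$\mu w-\frac{D-bw}{b(b-1)}.$$

*Proof.* Let $P_l=Q_lQ_l^T$, and let $\tau$ be the mean of $\operatorname{tr}(P_lP_{l'})$ over $l\ne l'$. Then

$$(d+1)w+d(d+1)\tau=\operatorname{tr}\Big(\sum_lP_l\Big)^2\ge\frac{(d+1)^2w^2}{D}\ge(d+1)^2\Big(\frac wb-\frac{D-bw}{b^2}\Big).$$

With $z_0=(d+1-b)/(bd)$, this gives

$$\tau\ge z_0w-\frac{(d+1)(D-bw)}{db^2}.$$

We have $1-z_0=(b-1)(d+1)/(bd)=e^{-\mu}$. By convexity, $-\log(1-z)\ge\mu+(z-z_0)/(1-z_0)$ on $[0,1]$. Apply this to the $w$ eigenvalues of $Q_l^TQ_{l'}Q_{l'}^TQ_l$, whose sum is $\operatorname{tr}(P_lP_{l'})$, and take the mean. □

**Theorem 2.** *Let $d\ge2$ and $0<\alpha<\alpha_d$. There is $c=c(d,\alpha)>0$ with the following property. Let $R\ge1$, $S=T_R$ and $m\ge\rho=|T_R|$. On all sufficiently large grids, every algorithm has*

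$$K_{\max}\ge c\left(\frac{\rho}{m-\rho+\rho^{1-1/d}}\right)^{\alpha}. \tag{4}$$

*Proof.* Choose $b$ with $\mu/\nu=\alpha_d$, and choose $c_0\ge1$ with $\mu/(\nu+2b/c_0)\ge\alpha$. Fix $R$ and $m$. Suppose that, on each of infinitely many grids, some algorithm has $K_{\max}\le K$. It suffices to show that $K$ is at least twice the right side of (4), for a suitable $c$. Put $\Lambda=\log K\ge0$.

*(i) A set function.* On each of these grids take $V$ from Lemma 1. For a set $E$ contained in some $S_i$, let $H(E)$ be the expected logarithm of the Gram determinant of the unit vectors $v_s/|v_s|$, $s\in E$.

Adding a point $s\in S_i$ to $E$ multiplies this determinant by the squared distance from $v_s/|v_s|$ to the span of the previous vectors. That factor lies between $1/(m(G_i^{-1})_{ss})$ and 1. By Lemma 1 and Jensen's inequality,

$$0\le H(E)-H(E')\le\Lambda\,|E'\setminus E|\qquad\text{if }E\subset E'\subset S_i. \tag{5}$$

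In particular, $|H|\le\rho\Lambda$.

*(ii) Averaging.* Put $\omega=\binom{R+d-1}{d-1}=\rho d/(R+d)$. For $0\le u<R$, the number of points in $T_{R-u}\setminus T_{R-u-1}$ is

$$\omega\prod_{l=1}^{d-1}\Big(1-\frac u{R+l}\Big)\in\Big[\omega\Big(1-\frac{du}R\Big),\ \omega\Big]. \tag{6}$$

For $k=0,\dots,R$, average $H(i+T_{R-k})/\omega$ over the grid points $i$ at distance more than $4R$ from the boundary. Pass to a subsequence of grids along which all these averages converge, and call the limits $g(k)$. Since $H$ is bounded, shifting $T_{R-k}$ by a fixed vector does not change the limit.

Extend $g$ piecewise linearly to $[0,R]$. By (5) and (6),

$$0\le g'\le\Lambda\quad\text{almost everywhere}. \tag{7}$$

For real $k\in[1,R/b]$, define

$$\Phi(k)=2g((b-1)k)-g(bk)-g((b-2)k).$$

*(iii) An inequality at each scale.* First let $k$ be an integer. Let $A$ be a translate of $T_{R-bk}$ away from the boundary. It is described by $d+1$ inequalities, numbered $0,\dots,d$. Obtain $A_l$ by relaxing inequality $l$ by $k$, and $A_{ll'}$ by relaxing two different inequalities by $k$ each.

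The sets $A_l$ and $A_{ll'}$ are translates of $T_{R-(b-1)k}$ and $T_{R-(b-2)k}$, so each lies in some $S_i$. Moreover,

$$A_l\cap A_{l'}=A,\qquad A_l\cup A_{l'}\subset A_{ll'}.$$

Let $w=|A_l\setminus A|$, which does not depend on $l$, and let $D=m-|A|$. By (6),

$$w\ge k\omega-\frac{dbk^2\omega}R,\qquad D-bw\le m-\rho+\frac{db^2k^2\omega}R. \tag{8}$$

The orthogonal complement of $\{v_s:s\in A\}$ has dimension $D$. Project the vectors $v_s$, $s\in A_l\setminus A$, onto it. The projections are linearly independent. Let $Q_l$ be an orthonormal basis of their span.

Write $\Gamma(E)$ for the Gram determinant in (i). Taking Schur complements with respect to $A$ gives

$$\frac{\Gamma(A_l\cup A_{l'})\,\Gamma(A)}{\Gamma(A_l)\,\Gamma(A_{l'})}=\det(I-Q_l^TQ_{l'}Q_{l'}^TQ_l).$$

Also $H(A_{ll'})\le H(A_l\cup A_{l'})$, by (5). So Lemma 2 shows that the mean over $l\ne l'$ of

$$H(A_l)+H(A_{l'})-H(A)-H(A_{ll'})$$

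is at least $\mu w-(D-bw)/(b(b-1))$. Average over the position of $A$, pass to the limit and use (8). We obtain

$$\Phi(k)\ge\mu k-\frac{2dbk^2}R-\frac{m-\rho}\omega .$$

For real $k\in[1,R/b]$, (7) gives $\Phi(k)\ge\Phi(\lfloor k\rfloor)-2b\Lambda$. Hence

$$\Phi(k)\ge\mu k-\frac{2dbk^2}R-\Big(1+\frac{m-\rho}\omega\Big)-2b\Lambda. \tag{9}$$

*(iv) Summing over the scales.* Put $k_0=c_0(1+(m-\rho)/\omega)$ and $k_1=R/b$, and suppose first that $k_0\le k_1$. By (9),

$$\int_{k_0}^{k_1}\frac{\Phi(k)}{k^2}\,dk\ge\mu\log\frac{k_1}{k_0}-2d-1-\frac{2b\Lambda}{c_0}. \tag{10}$$

On the other hand,

$$\Phi(k)=k\int_{b-2}^{b-1}\big[g'(tk)-g'((t+1)k)\big]\,dt.$$

For $b-2<t<b-1$, a change of variables and (7) give

$$\int_{k_0}^{k_1}\big[g'(tk)-g'((t+1)k)\big]\frac{dk}k
=\int_{tk_0}^{(t+1)k_0}\frac{g'(u)}u\,du-\int_{tk_1}^{(t+1)k_1}\frac{g'(u)}u\,du
\le\Lambda\log\Big(1+\frac1t\Big).$$

So the left side of (10) is at most $\nu\Lambda$. By the choice of $c_0$,

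$$K\ge e^{-(2d+1)/\nu}\,(k_1/k_0)^\alpha .$$

This also holds if $k_0>k_1$, because $K\ge1$. Finally,

$$\frac{k_1}{k_0}=\frac{R\omega}{bc_0(m-\rho+\omega)}.$$

Here $R\omega\ge\rho/2$, and $\omega\le d\rho^{1-1/d}$ because $\rho\le(R+d)^d$. This proves the theorem. □

**Remarks.**

1. By Theorem 1, (4) cannot hold with an exponent larger than 1. So the exponents $\alpha_d$ are asymptotically optimal as $d\to\infty$.

2. There is a consequence that does not depend on Assumptions 1 and 2. Take any fixed matrix $V$ of $m$ directions with all $G_i$ nonsingular. The quantity $(G_i)_{ss}(G_i^{-1})_{ss}$ is at most $\operatorname{cond}_2(V_i)^2$, and it is unchanged when the rows are rescaled to length $\sqrt m$. The proof applies to the rescaled matrix. Thus, for triangular stencils on large grids, every choice of $\rho$ Newsam–Ramsdell directions produces a row system with condition number at least $c\rho^{1/20}$, where $c>0$ is absolute.

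## 5 The worst stencil

We now show that (3) is asymptotically exact, even for the mean error. We use a stencil whose random translates are covered by many independent blocks. The following lemma is a one-sided form of the Marchenko–Pastur equation [12], and uses the familiar device of removing one block at a time. It needs no independence inside a block, and the common covariance is arbitrary. This generality is required because the algorithm chooses the directions.

**Lemma 3.** *Let $W_1,\dots,W_p$ be independent random matrices, each taking finitely many values. Assume that $W_l$ has size $r_l\times m$ and that $\mathbb E\,W_l^TW_l=r_l\Sigma$, where $\operatorname{tr}\Sigma\le m$. Put $\bar\rho=\sum_lr_l$, $r=\max_lr_l$ and $X=\sum_lW_l^TW_l$. Then, for all $\lambda>0$ and $0<t<1$,*

$$m-\bar\rho(1-t)^2\le\Big(1+\frac{\bar\rho t^2}\lambda\Big)\Big(r+\lambda\,\mathbb E\operatorname{tr}(X+\lambda I)^{-1}\Big). \tag{11}$$

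*Proof.* Put $\theta=(1+\bar\rho t^2/\lambda)/(1-t)^2$. For $\sigma\ge0$, let $c(\sigma)$ be the unique solution $c>1$ of

$$c^2+\bar\rho\,\sigma(c-1)^2/\lambda=\theta. \tag{12}$$

Then $c(1)=1/(1-t)$. The function $\sigma\mapsto c(\sigma)^2$ is the inverse of

$$u\mapsto(\lambda/\bar\rho)\,(\theta-u)(\sqrt u-1)^{-2},\qquad 1<u\le\theta.$$

This is a product of nonnegative, decreasing, convex functions. So it is decreasing and convex, and so is its inverse. Put $C=c(\Sigma)$. By Jensen's inequality,

$$\operatorname{tr}C^2\ge m/(1-t)^2. \tag{13}$$

Let $M=X+\lambda I$ and $M_l=M-W_l^TW_l$. In an orthonormal eigenbasis of $M$, with eigenvalues $\mu_a$,

$$\operatorname{tr}(CMCM^{-1})=\frac12\sum_{a,a'}C_{aa'}^2\Big(\frac{\mu_a}{\mu_{a'}}+\frac{\mu_{a'}}{\mu_a}\Big)\ge\operatorname{tr}C^2.$$

Therefore

$$\operatorname{tr}C^2\le\lambda\operatorname{tr}(C^2M^{-1})+\sum_l\operatorname{tr}(W_lCM^{-1}CW_l^T). \tag{14}$$

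For $u\in\mathbb R^m$, $e\in\mathbb R^{r_l}$ and $\zeta=M^{-1}u$, we have

$$\begin{aligned}u^TM^{-1}u&=\big[2(u-W_l^Te)^T\zeta-\zeta^TM_l\zeta\big]+\big[2e^TW_l\zeta-|W_l\zeta|^2\big]\\&\le(u-W_l^Te)^TM_l^{-1}(u-W_l^Te)+|e|^2.\end{aligned}$$

Take $u=CW_l^Te$ and sum over the coordinate vectors $e$. The matrices $W_l$ and $M_l$ are independent, and (12) gives $\bar\rho\,(C-I)\Sigma(C-I)=\lambda(\theta I-C^2)$. Hence

$$\mathbb E\operatorname{tr}(W_lCM^{-1}CW_l^T)\le r_l+\frac{r_l}{\bar\rho}\,\lambda\,\mathbb E\operatorname{tr}\big((\theta I-C^2)M_l^{-1}\big).$$

The matrix $\lambda(M_l^{-1}-M^{-1})$ lies between $0$ and $I$ and has rank at most $r$. Also $0\preceq\theta I-C^2\preceq\theta I$. So

$$\lambda\operatorname{tr}\big((\theta I-C^2)M_l^{-1}\big)\le\lambda\operatorname{tr}\big((\theta I-C^2)M^{-1}\big)+\theta r.$$

Insert these bounds in the expectation of (14). The terms containing $C^2M^{-1}$ cancel, and we get

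$$\operatorname{tr}C^2\le\bar\rho+\theta\big(r+\lambda\,\mathbb E\operatorname{tr}M^{-1}\big).$$

Use (13) and multiply by $(1-t)^2$. □

**Theorem 3.** *Let $p$ be a sufficiently large integer, $\varepsilon=3/\sqrt p$ and $\rho\ge(2p^2)^p$. There is a stencil $S\subset\mathbb Z$ with $\rho$ points such that, on all sufficiently large grids, every algorithm with $m\ge\rho$ evaluations has*

$$K_{\rm mean}\ge m\left(\frac{1-\varepsilon}{\sqrt{m-\rho}+2\varepsilon\sqrt\rho}\right)^2. \tag{15}$$

*Proof.* *(i) The stencil.* By the prime number theorem, there are distinct primes $P_1,\dots,P_p$ in $[p^2,2p^2]$. Put

$$N=\prod_lP_l\le\rho,\qquad \beta=\sum_l\frac1{P_l}\in\Big[\frac1{2p},\frac1p\Big].$$

Let $S$ consist of the $\rho$ smallest nonnegative integers divisible by at least one $P_l$. The integers with this property have period $N$ and density

$$\vartheta=1-\prod_l(1-1/P_l)\ge\beta/(1+\beta).$$

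So $S\subset[0,(\ell-1)N)$, where $\ell=\lceil\rho/(\vartheta N)\rceil+1$.

*(ii) Independent blocks.* Fix a matrix $V$ with $|v_s|^2\le m$ and all $G_i$ nonsingular. Let $U$ be a set of $\ell N$ consecutive grid points, and let $i$ be uniform on the first $N$ of them. Then $S_i=i+S\subset U$.

Let $W_l$ have the rows $v_s$ with $s\in U$ and $s\equiv i\pmod{P_l}$. By the Chinese remainder theorem, these matrices are independent. They satisfy the hypotheses of Lemma 3 with

$$r_l=\frac{\ell N}{P_l},\qquad\Sigma=\frac1{\ell N}\sum_{s\in U}v_sv_s^T.$$

The residue classes cover $S_i$, so $V_i^TV_i\preceq X$ and $\rho\le\bar\rho$. For $p\ge6$ we also have

$$\bar\rho=\ell N\beta\le\Big(\frac\rho\vartheta+2N\Big)\beta\le\Big(1+\frac3p\Big)\rho,\qquad r\le\frac{2\bar\rho}p\le\frac{3\rho}p.$$

Thus $\Delta=\bar\rho-\rho+r$ satisfies $r\le\Delta\le6\rho/p$.

*(iii) The mean variance.* Let $z$ be the mean of $\operatorname{tr}G_i^{-1}$ over the $N$ values of $i$. Put $k=m-\rho+r$. Since

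$$\lambda\operatorname{tr}(X+\lambda I)^{-1}\le\lambda\operatorname{tr}(V_i^TV_i+\lambda I)^{-1}\le m-\rho+\lambda\operatorname{tr}G_i^{-1},$$

the last factor in (11) is at most $k+\lambda z$. Rearranging (11), we find

$$2\bar\rho t-\bar\rho t^2(1+z+k/\lambda)\le\Delta+\lambda z.$$

Choose $\lambda=\sqrt{\Delta k/(z(1+z))}$ and $t=1/(1+z+k/\lambda)$. Then

$$\rho\le\bar\rho\le(\Delta+\lambda z)(1+z+k/\lambda)=\Big(\sqrt{\Delta(1+z)}+\sqrt{kz}\Big)^2.$$

So $\sqrt\rho\le\sqrt\Delta+\sqrt z\,(\sqrt{m-\rho}+2\sqrt\Delta)$, and therefore

$$\frac z\rho\ge\left(\frac{1-\sqrt{6/p}}{\sqrt{m-\rho}+2\sqrt{6\rho/p}}\right)^2. \tag{16}$$

All but at most $\ell N$ rows of the Jacobian can be partitioned into groups of $N$ consecutive rows to which (16) applies. There are at most $n\rho$ entries. So the mean of $(G_i^{-1})_{ss}$ over all entries is at least $1-\ell N/n$ times the right side of (16).

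This holds for almost every realization of the matrix in Lemma 1. Since $\sqrt{6/p}<\varepsilon$, we obtain (15) for large $n$. □

Let $K^*(\rho,m)$ be the supremum, over all stencils with $\rho$ points and all grids, of the infimum of $K_{\max}$ over algorithms with $m$ evaluations.

**Corollary.** *If $\rho\to\infty$ and $m/\rho\to\gamma\in(1,\infty)$, then*

$$K^*(\rho,m)\to\frac\gamma{\gamma-1}.$$

*The same limit holds with $K_{\rm mean}$ in place of $K_{\max}$.*

*Proof.* Use Theorem 1 with fixed $\varepsilon$ and Theorem 3 with fixed $p$, together with $K_{\rm mean}\le K_{\max}$. Let $\rho\to\infty$, and then let $\varepsilon\to0$ and $p\to\infty$. □

## 6 Conclusions

For stencils with $\rho$ CPR groups, forward differences use $\rho+1$ values and have $K_{\max}=2$. Under Assumptions 1 and 2, this combination does not extend to general stencils, whatever directions and base points are used. It fails by a power of $\rho$ for triangular stencils. Asymptotically, an amplification $K>1$ can be guaranteed for all stencils with $\rho K/(K-1)$ evaluations, and with no smaller multiple of $\rho$.

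These bounds concern the construction of one Jacobian approximation, not the total cost of solving (1). Three questions remain open.

* For triangles, the best exponent in (4) lies between $\alpha_2\approx0.2075$ and 1, and we have not determined it.
* The stencils of Theorem 3 are very large. At $m=\rho+1$, (15) gives only $K_{\rm mean}\ge c\log\rho/\log\log\rho$. We do not know whether the mean error, like the worst entry, must grow as a power of $\rho$ for some stencils.
* Theorem 2 uses the shape of the simplex. It does not cover centrally symmetric stencils such as discs and stars.
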